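\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof of Local Convergence for Sequential Quadratic Programming with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming with complementarity constraints (SQPCC) solves a quadratic program with complementarity constraints at every iteration.
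Nurkanovi\'c recently showed that, near a regular S-stationary point, its iterates can be chosen to converge at the rates of classical SQP, without any form of strict complementarity.
That proof combines sensitivity theory, SQP convergence on each branch, active-set stabilization, and a case analysis that selects a suitable branch.
We give a short, self-contained proof that needs none of these.
The step is obtained by minimizing the quadratic model over the critical cone.
One homogeneous inequality shows that this step contracts the error, and a comparison of signs shows that it is S-stationary for the original subproblem.
The argument needs only the ordinary second-order sufficient condition, and it admits Hessian errors below $1/(2\gamma)$ instead of $1/(3\gamma)$, where $\gamma$ is the stability constant of the solution.
The new bound is sharp.
\end{abstract}

\section{Introduction}

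We consider the local behavior of a Newton-type method for the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{eq:mpcc}
\min_{w\in\R^n}\ f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le 0,\quad 0\le G(w)\perp H(w)\ge 0,
\end{equation}
where $f$, $h$, $g$, $G$, $H$ are twice differentiable and take values in $\R$, $\R^{m_h}$, $\R^{m_g}$, $\R^m$, $\R^m$, respectively.
Written as a nonlinear program (NLP), this problem fails the usual constraint qualifications~\cite{Scheel2000}, so the standard theory of sequential quadratic programming (SQP) does not apply.

There are several ways around this.
Fletcher et al.~\cite{Fletcher2006} analyze SQP on the NLP reformulation under additional assumptions.
Piecewise SQP~\cite{Luo1996} fixes one side of each complementarity pair to zero and takes an SQP step on the resulting branch NLP.
Scholtes~\cite{Scholtes2004} instead keeps the complementarity condition in the subproblem, which becomes a quadratic program with complementarity constraints (QPCC).
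This is the SQPCC method, and his local analysis assumes strict complementarity of the multipliers.
QPCC subproblems are also used in the method of Benko and Gfrerer~\cite{Benko2016} and in hybrid model predictive control~\cite{NPD2026}.

Nurkanovi\'c~\cite[Theorem~5.1]{Nurkanovic2026} removed the strict complementarity assumptions and allowed inexact Hessians, in the $\kappa$--$\omega$ setting of Bock~\cite{Bock1987}.
We know of no other proof at this level of generality.
It first derives an SQP theorem from two applications of Fiacco's sensitivity theorem~\cite{Fiacco1983} and applies it on every branch.
It then uses active-set stabilization and a case analysis to find a branch whose step is S-stationary for the QPCC.

We avoid the choice of a branch by minimizing the quadratic model over the whole critical cone.
A minimizer automatically has multipliers of the right signs.
Moreover, the error bound for a problem on a cone is homogeneous, and hence global.
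It can therefore be applied to the new iterate before that iterate is known to be near the solution, which removes the need for a separate stability analysis of the subproblem.

The tools are classical, and the contribution is the way they are combined.
Lemma~\ref{lem:reduction} is the analogue for complementarity constraints of Robinson's reduction lemma for convex polyhedra~\cite[Lemma~2E.4]{Dontchev2014}; a related fact for unions of polyhedra is~\cite[Lemma~2.3]{Mehlitz2020}.
Lemma~\ref{lem:multiplier} is the familiar fact that minimizers are S-stationary under linear independence~\cite{Luo1996,Scheel2000}.
Deriving Newton estimates from an error bound follows Bonnans~\cite{Bonnans1994}, and the perturbation argument we use is the standard one for strong metric subregularity~\cite[Theorem~2.1]{Cibulka2018}.
Everything needed is proved below.

\subsection{Contributions.}
\begin{enumerate}
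\item Theorem~\ref{th:main} contains the main theorem of~\cite{Nurkanovic2026}, with a misprint corrected; see Remark~\ref{rem:compare}.
Its proof uses only compactness, linear algebra, and Taylor's formula.
\item The same proof weakens the second-order condition and raises the admissible Hessian error to the sharp bound $1/(2\gamma)$.
\item As by-products, we treat indefinite Hessians (Proposition~\ref{prop:indefinite}) and obtain active-set stabilization and a uniqueness criterion (Corollary~\ref{cor:active}).
\end{enumerate}

\subsection{Outline.}
Section~\ref{sec:mpcc} states the optimality conditions and proves three short lemmas.
Section~\ref{sec:sqpcc} contains the method, the convergence proof, and its consequences.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation.}
Norms are Euclidean or the induced matrix norms.
We write $\B_\varepsilon(\bar z)$ for an open ball, $e_j$ for the $j$th unit vector, and $(a,b)$ for stacked column vectors.
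For an index set $J$, $A_J$ consists of the rows of $A$ indexed by $J$.
The Jacobian of a map $\Psi$ is $\Psi'$.

\section{Preliminaries on MPCCs}\label{sec:mpcc}

\subsection{First-order optimality conditions}
Let $\LL:=\{u\in\R^2\mid 0\le u_1\perp u_2\ge0\}$.
The constraints of~\eqref{eq:mpcc} read $c(w)\in D$, with
\[
c:=(-h,-g,G_1,H_1,\dots,G_m,H_m),\qquad D:=\{0\}^{m_h}\times\R_+^{m_g}\times\LL^m .
\]
We collect the multipliers in a vector $y$, ordered like $c$, and put $z=(w,y)$ and $A(w):=c'(w)$.
The MPCC--Lagrangian is $\Lag(z):=f(w)-y^\top c(w)$, and we set
\[
\Psi(z):=\big(\nabla_w\Lag(z),\,c(w)\big),\qquad
\Psi'(z)=\begin{bmatrix}\nabla^2_{ww}\Lag(z)&-A(w)^\top\\ A(w)&0\end{bmatrix}.
\]

Let $C$ be any product of copies of $\{0\}$, $\R$, $\R_+$ and $\LL$.
We write $y\in\Lambda_C(u)$ if $u\in C$ and
\begin{equation}\label{eq:test}
y^\top v\ge0\quad\text{for every }v=\pm e_j\text{ such that }u+tv\in C\text{ for all small }t>0 .
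\end{equation}
Factor by factor, this means
\begin{equation}\label{eq:signs}
\begin{aligned}
&\{0\}:\ \ u=0; \qquad\qquad \R:\ \ y=0; \qquad\qquad \R_+:\ \ 0\le u\perp y\ge0;\\
&\LL:\ \ u\in\LL,\quad u_1y_1=u_2y_2=0,\quad\text{and } y\ge0\text{ if }u=0 .
\end{aligned}
\end{equation}
In particular, $u_jy_j=0$ for all $j$, and the relation is preserved when $(u,y)$ is multiplied by a positive number.
For $z=(w,y)$ define
\[
S_C(z):=\{(0,u)\mid y\in\Lambda_C(u)\}.
\]
By~\eqref{eq:signs}, the usual S-stationarity conditions of~\eqref{eq:mpcc} are exactly $\Psi(z)\in S_D(z)$.

From now on, $\bar z=(\bar w,\bar y)$ is a fixed S-stationary point, and
\[
\bar u:=c(\bar w),\quad \bar A:=A(\bar w),\quad \bar W:=\nabla^2_{ww}\Lag(\bar z),\quad \bar\Psi:=\Psi(\bar z)=(0,\bar u),\quad \bar M:=\Psi'(\bar z).
\]
Let $J:=\{j\mid\bar u_j=0\}$ be the active set.
The MPCC linear independence constraint qualification (MPCC--LICQ) says that $\bar A_J$ has full row rank.

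\subsection{The critical cone and second-order conditions}
The critical cone $K$ of $D$ at $(\bar u,\bar y)$ is defined factor by factor in the third column of the following table.
By~\eqref{eq:signs}, the rows cover all cases, up to exchanging the two components of a pair.
\begin{center}
\begin{tabular}{llll}
\hline
factor of $D$ & case & factor of $K$ & condition in Lemma~\ref{lem:reduction}\\
\hline
$\{0\}$ & always & $\{0\}$ & $u=0$\\
$\R_+$ & $\bar u>0$ & $\R$ & $y=0$\\
$\R_+$ & $\bar y>0$ & $\{0\}$ & $u=0$\\
$\LL$ & $\bar u_2>0$ & $\{0\}\times\R$ & $u_1=0,\ y_2=0$\\
$\LL$ & $\bar u=0,\ \bar y_1>0,\ \bar y_2>0$ & $\{0\}\times\{0\}$ & $u=0$\\
$\LL$ & $\bar u=0,\ \bar y_1>0,\ \bar y_2=0$ & $\{0\}\times\R_+$ & $u_1=0,\ 0\le u_2\perp y_2\ge0$\\
$\R_+$ or $\LL$ & $\bar u=\bar y=0$ & unchanged & as in \eqref{eq:signs}\\
\hline
\end{tabular}
\end{center}
Thus $K$ is a closed, possibly nonconvex cone, and it does not restrict the components outside $J$.
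The second-order sufficient condition (MPCC--SOSC) is
\[
d^\top\bar Wd>0\quad\text{for all }d\ne0\text{ with }\bar Ad\in K .
\]
The strong condition (MPCC--SSOSC) assumed in~\cite{Nurkanovic2026} requires this inequality on the larger cone obtained by dropping the nonnegativity constraints from $K$.

\begin{lemma}[Reduction]\label{lem:reduction}
If every nonzero entry of $(\bar u,\bar y)$ has the same strict sign in $(u,y)$, then
\[
y\in\Lambda_D(u)\iff y-\bar y\in\Lambda_K(u-\bar u).
\]
\end{lemma}
\begin{proof}
Both sides split over the factors, and in each row of the table both are equivalent to the last column.
For the right side, this is~\eqref{eq:signs}, because the entries occurring in that column vanish in $(\bar u,\bar y)$.
For the left side, insert the prescribed signs into~\eqref{eq:signs}.
For instance, in the sixth row $y_1>0$ forces $u_1=0$, and what remains is that either $u_2>0=y_2$ or $u_2=0\le y_2$.
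\end{proof}

\begin{lemma}[Multiplier rule]\label{lem:multiplier}
Let $A$ be a matrix such that $A_J$ has full row rank, and let $b$ be a vector.
Then $F:=\{d\mid b+Ad\in K\}$ is nonempty.
If $d$ minimizes a differentiable function $\varphi$ on $F$, then $\nabla\varphi(d)=A^\top\eta$ for some $\eta\in\Lambda_K(b+Ad)$.
\end{lemma}
\begin{proof}
Every solution of $b_J+A_Jd=0$ lies in $F$.
Since $F$ is invariant under translations by $\ker A_J$, at a minimizer we have $\nabla\varphi(d)=A^\top\eta$ with $\eta_j=0$ for $j\notin J$.
Let $v$ be as in~\eqref{eq:test}, with $C=K$ and $u=b+Ad$, and choose $a$ with $A_Ja=v_J$.
Then $d+ta\in F$ for small $t>0$, so $0\le\nabla\varphi(d)^\top a=\eta^\top v$.
\end{proof}

\subsection{Stability of solutions}

\begin{definition}
A number $\gamma>0$ is a \emph{stability constant} if, for all vectors $x$ and $r$,
\begin{equation}\label{eq:gamma}
\bar Mx-r\in S_K(x)\quad\Longrightarrow\quad\|x\|\le\gamma\|r\| .
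\end{equation}
\end{definition}

\begin{lemma}\label{lem:gamma}
Under MPCC--LICQ and MPCC--SOSC, a stability constant exists.
\end{lemma}
\begin{proof}
Otherwise, by scaling, there are unit vectors $x^i$ and $r^i\to0$ with $\bar Mx^i-r^i\in S_K(x^i)$.
By~\eqref{eq:signs} and the closedness of $K$, an accumulation point $(d,\eta)$ of $\{x^i\}$ satisfies
\[
\bar Wd=\bar A^\top\eta,\qquad \bar Ad\in K,\qquad \eta^\top\bar Ad=0,\qquad \eta_j=0\ \ (j\notin J).
\]
Hence $d^\top\bar Wd=0$, and MPCC--SOSC gives $d=0$.
Then MPCC--LICQ gives $\eta=0$, contradicting $\|(d,\eta)\|=1$.
\end{proof}

The constant $\gamma$ of~\cite{Nurkanovic2026} is a stability constant; we verify this in Remark~\ref{rem:gamma}.

\section{Sequential quadratic programming with complementarity constraints}\label{sec:sqpcc}

\subsection{Method statement}
Given $z^k=(w^k,y^k)$ and a symmetric approximation $B^k$ of $\nabla^2_{ww}\Lag(z^k)$, put $A^k:=A(w^k)$ and consider the QPCC
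\begin{equation}\label{eq:qpcc}
\min_{\Delta w}\ \nabla f(w^k)^\top\Delta w+\tfrac12\Delta w^\top B^k\Delta w\quad\text{s.t.}\quad c(w^k)+A^k\Delta w\in D .
\end{equation}
An SQPCC step is $z^{k+1}=(w^k+\Delta w,\,y^{k+1})$, where $\Delta w$ is an S-stationary point of~\eqref{eq:qpcc} with multiplier $y^{k+1}$.
Let $M^k$ be $\Psi'(z^k)$ with the Hessian block replaced by $B^k$.
For $z=(w^k+\Delta w,y)$, define
\[
\ell^k(z):=\Psi(z^k)+M^k(z-z^k)=\big(\nabla f(w^k)+B^k\Delta w-(A^k)^\top y,\ \ c(w^k)+A^k\Delta w\big).
\]
The SQPCC steps from $z^k$ are then exactly the solutions $z$ of
\begin{equation}\label{eq:step}
\ell^k(z)\in S_D(z).
\end{equation}

\subsection{Local convergence}

\begin{theorem}[SQPCC local convergence]\label{th:main}
Let $\bar z$ be an S-stationary point of~\eqref{eq:mpcc} satisfying MPCC--LICQ and MPCC--SOSC, and let $\gamma$ be a stability constant.
Let $\omega>0$ and $0\le\kappa^k\le\bar\kappa<1/(2\gamma)$.
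Suppose that the matrices $B^k$ are positive definite and that, for all $z$ and all iterates $z^k$ in a neighborhood of $\bar z$,
\begin{equation}\label{eq:kappaomega}
\|\Psi'(z)-\Psi'(z^k)\|\le\omega\|z-z^k\|,\qquad \|\Psi'(z^k)-M^k\|\le\kappa^k .
\end{equation}
Then there is $\varepsilon>0$ such that every $z^0\in U:=\B_\varepsilon(\bar z)$ starts a sequence of SQPCC iterates that stays in $U$.
Every such sequence converges to $\bar z$, and
\begin{equation}\label{eq:rate}
\|z^{k+1}-\bar z\|\le\alpha^k\|z^k-\bar z\|+\beta\|z^k-\bar z\|^2\le q\|z^k-\bar z\| ,
\end{equation}
where
\[
\theta:=1-\gamma\bar\kappa-\gamma\omega\varepsilon>0,\qquad
\alpha^k:=\frac{\gamma\kappa^k}{\theta}\in[0,1),\qquad
\beta:=\frac{\gamma\omega}{2\theta},\qquad
q:=\frac{\gamma\bar\kappa}{\theta}+\beta\varepsilon<1 .
\]
In particular, the rate is linear.
If $\kappa^k\to0$, then $\alpha^k\to0$ and it is superlinear.
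If $\bar\kappa=0$, then $\alpha^k=0$ and it is quadratic.
\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ so small that the following hold:
\begin{enumerate}
\item[(a)] $2\gamma\bar\kappa+\frac32\gamma\omega\varepsilon<1$, which gives $\theta>0$ and $q<1$;
\item[(b)] \eqref{eq:kappaomega} holds on $U$, and $A(w)_J$ has full row rank for all $(w,y)\in U$;
\item[(c)] for all $(w,y),(w^+,y^+)\in U$, the pair $\big(c(w)+A(w)(w^+-w),\,y^+\big)$ satisfies the sign hypothesis of Lemma~\ref{lem:reduction}.
\end{enumerate}
Conditions (b) and (c) can be met by continuity.
Let $z^k\in U$ and $\delta:=\|z^k-\bar z\|$.
In place of~\eqref{eq:step}, we study the reduced system
\begin{equation}\label{eq:reduced}
\ell^k(z)-\bar\Psi\in S_K(z-\bar z).
\end{equation}

\textbf{Part I. The reduced system has a solution.}
Consider
\begin{equation}\label{eq:coneqp}
\min_{\Delta w}\ \big(\nabla f(w^k)-(A^k)^\top\bar y\big)^\top\Delta w+\tfrac12\Delta w^\top B^k\Delta w
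\quad\text{s.t.}\quad c(w^k)-\bar u+A^k\Delta w\in K .
\end{equation}
The feasible set is closed, and it is nonempty by (b) and Lemma~\ref{lem:multiplier}.
Since $B^k$ is positive definite, a minimizer $\Delta w$ exists.
Let $\eta$ be its multiplier from Lemma~\ref{lem:multiplier}.
The conclusion of that lemma says precisely that $z=(w^k+\Delta w,\,\bar y+\eta)$ solves~\eqref{eq:reduced}.

\textbf{Part II. Every solution of the reduced system satisfies the error estimate.}
Let $z$ solve~\eqref{eq:reduced}, and put $x:=z-\bar z$.
Then $\bar Mx-r\in S_K(x)$ with
\[
r:=\bar Mx-\ell^k(z)+\bar\Psi=(\bar M-M^k)x+\big[\Psi(\bar z)-\Psi(z^k)-M^k(\bar z-z^k)\big].
\]
By~\eqref{eq:kappaomega}, we have $\|\bar M-M^k\|\le\bar\kappa+\omega\varepsilon$.
By~\eqref{eq:kappaomega} and Taylor's formula, the bracket has norm at most $\kappa^k\delta+\frac\omega2\delta^2$.
Hence~\eqref{eq:gamma} gives
\[
\|x\|\le\gamma(\bar\kappa+\omega\varepsilon)\|x\|+\gamma\kappa^k\delta+\tfrac12\gamma\omega\delta^2 .
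\]
Rearranging yields $\|z-\bar z\|\le\alpha^k\delta+\beta\delta^2\le q\delta$.
In particular, $z\in U$.

\textbf{Part III. Return to the QPCC.}
By (c) and Lemma~\ref{lem:reduction}, the systems~\eqref{eq:step} and~\eqref{eq:reduced} have the same solutions in $U$.
By Parts~I and~II, there is therefore an SQPCC step from $z^k$ into $U$, and every such step satisfies~\eqref{eq:rate}.
Induction on $k$ completes the proof.
\end{proof}

The next three remarks check that this is the full statement of~\cite[Theorem~5.1]{Nurkanovic2026}.

\begin{remark}[The constant $\gamma$]\label{rem:gamma}
A \emph{branch} is a set $D'\ni\bar u$ obtained from $D$ by replacing each factor $\LL$ with one of its two half-axes.
The KKT conditions of the perturbed branch NLP
\[
\min_w\ f(w)-r_1^\top w\quad\text{s.t.}\quad c(w)-r_2\in D'
\]
are $\Psi(z)-r\in S_{D'}(z)$, where $r=(r_1,r_2)$.
In~\cite{Nurkanovic2026}, $\gamma$ is the maximum over all branches of the Lipschitz constants of these problems; see Eq.~(20) and Part~I of the proof of Theorem~5.1 there.
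Thus, on every branch, the KKT points with $(z,r)$ near $(\bar z,0)$ satisfy $\|z-\bar z\|\le\gamma\|r\|$.

Any such $\gamma$ satisfies~\eqref{eq:gamma}.
Indeed, let $\bar Mx-r\in S_K(x)$, and for small $t>0$ put
\[
z_t:=\bar z+tx,\qquad v_t:=\bar\Psi+t(\bar Mx-r),\qquad r_t:=\Psi(z_t)-v_t=tr+o(t).
\]
By scaling and Lemma~\ref{lem:reduction}, $v_t=(0,u_t)\in S_D(z_t)$.
Since $u_t\in D$ is near $\bar u$, it lies in some branch $D'$.
Since $D'\subseteq D$, \eqref{eq:test} gives $\Psi(z_t)-r_t=v_t\in S_{D'}(z_t)$.
Hence $t\|x\|\le\gamma\|r_t\|$, and it remains to divide by $t$ and let $t\to0$.
\end{remark}

\begin{remark}[Hypotheses and estimate]\label{rem:compare}
The theorem in~\cite{Nurkanovic2026} concerns a local minimizer with its unique S-stationary multiplier.
It assumes MPCC--LICQ, MPCC--SSOSC, the conditions~\eqref{eq:kappaomega}, and $\bar\kappa<1/(3\gamma)$.
Its map $\Psi$ differs from ours only in the order and signs of the components, which does not affect the norms.
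These assumptions therefore imply ours.

The contraction inequality is printed there with $\beta\|z^{k+1}-\bar z\|^2$ as its last term.
This is a misprint for $\beta\|z^k-\bar z\|^2$, which is what the proof there derives.
With $\alpha^k=0$, the printed version would force finite termination.
That already fails for Newton's method on $w^2+w^4$, whose iteration is $w\mapsto4w^3/(1+6w^2)$.
\end{remark}

\begin{remark}[The set $U$]
The theorem in~\cite{Nurkanovic2026} asks for a set $U$ that contains a ball around $\bar z$, and its proof discusses enlargements of that ball.
One may always take the set of all points from which finitely many SQPCC steps reach $\B_\varepsilon(\bar z)$.
Theorem~\ref{th:main} continues such a run to a convergent sequence.
The first inequality in~\eqref{eq:rate} extends to the steps taken outside the ball after increasing $\beta$ for that run.
No larger set is possible, because every sequence converging to $\bar z$ enters the ball.
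\end{remark}

\subsection{On indefinite Hessians}
The theorem of~\cite{Nurkanovic2026} is stated for positive definite matrices, but the exact Hessian need not be positive definite.
Our proof uses this property only to find a minimizer of~\eqref{eq:coneqp}, and it can be dropped.

\begin{proposition}\label{prop:indefinite}
Theorem~\ref{th:main} holds for arbitrary symmetric matrices $B^k$ satisfying~\eqref{eq:kappaomega}.
\end{proposition}
\begin{proof}
We first show that $d^\top\bar Wd\ge1/\gamma$ for all unit vectors $d$ with $\bar Ad\in K$.
If there are such vectors, let $\sigma>0$ be the minimum value, attained at $d$.
Then $d$ minimizes $p\mapsto\frac12p^\top(\bar W-\sigma I)p$ subject to $\bar Ap\in K$.
Lemma~\ref{lem:multiplier} gives $\eta$ such that $x=(d,\eta)$ satisfies $\bar Mx-(\sigma d,0)\in S_K(x)$.
Hence $1\le\|x\|\le\gamma\sigma$, as claimed.

Now $1/\gamma>\bar\kappa$, the cone $K$ is closed, and the unit sphere is compact.
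After decreasing $\varepsilon$, we therefore have $d^\top\nabla^2_{ww}\Lag(z)d>\bar\kappa$ for all $z\in U$ and all unit vectors $d$ with $A(w)d\in K$.
By~\eqref{eq:kappaomega}, $d^\top B^kd>0$ for all unit vectors $d$ with $A^kd\in K$.
An unbounded minimizing sequence of~\eqref{eq:coneqp} would yield, after normalization, such a vector with $d^\top B^kd\le0$.
So minimizing sequences are bounded, and a minimizer exists.
\end{proof}

\subsection{On the sharpness of the assumptions}

\begin{example}[The bound on $\bar\kappa$]
For $\min_{w\in\R}\frac12w^2$ without constraints, $\gamma=1$ is a stability constant.
The choice $B^k=\frac12$ has error $\bar\kappa=1/(2\gamma)$ and gives $w^{k+1}=-w^k$.
Thus the bound in Theorem~\ref{th:main} cannot be relaxed.
\end{example}

A remark after Theorem~5.1 in~\cite{Nurkanovic2026} states that MPCC--LICQ may be replaced by the strict Mangasarian--Fromovitz condition for the relaxed NLP (MPCC--SMFCQ).
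This extension is not part of that theorem, and it does not hold.

\begin{example}[The constraint qualification]\label{ex:smfcq}
Using the constraints of~\cite[Example~3]{Scheel2000}, consider
\[
\min_{w\in\R^3}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad w_3\le4w_1,\quad w_3\le4w_2,\quad 0\le w_1\perp w_2\ge0 .
\]
The solution $\bar w=0$ is S-stationary with $\bar y=0$.
The relaxed NLP replaces the last constraint by $w_1,w_2\ge0$.
All four of its inequalities hold strictly along $(1,1,0)$, so MPCC--SMFCQ holds.
MPCC--SSOSC holds as well, since $\bar W=I$.

Take $w^0=t(1,1,-1)$ and $B^0=(1-\kappa)I$, with arbitrarily small $t,\kappa>0$.
In the variable $w=w^0+\Delta w$, the QPCC has the original constraints, and its objective is, up to a constant,
\[
\kappa t\,(w_1+w_2-w_3)+\tfrac12(1-\kappa)\|w\|^2 .
\]
Feasible points satisfy $w_1,w_2\ge0\ge w_3$.
Hence the origin is the unique minimizer of each of the two convex branch problems, and so it is the only candidate for an S-stationary point.
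But $(1,1,4)$ is a feasible descent direction of the relaxed subproblem at the origin.
The QPCC therefore has no S-stationary point.
\end{example}

\subsection{Active-set stabilization and uniqueness}

\begin{corollary}\label{cor:active}
In the setting of Theorem~\ref{th:main}, let $z^{k+1}\in U$ be an SQPCC step from $z^k\in U$, and put $u^{k+1}:=c(w^k)+A^k(w^{k+1}-w^k)$.
\begin{enumerate}
\item[(i)] If $\bar u_j>0$, then $u_j^{k+1}>0=y_j^{k+1}$.
If $\bar y_j\ne0$, then $u_j^{k+1}=0\ne y_j^{k+1}$.
\item[(ii)] If every pair with $G_i(\bar w)=H_i(\bar w)=0$ has at least one positive multiplier, then $z^{k+1}$ is the only SQPCC step from $z^k$ into $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
Claim (i) follows from condition (c) in the proof of Theorem~\ref{th:main} and $u_j^{k+1}y_j^{k+1}=0$.
In case (ii), $K$ has no factor $\LL$.
Then~\eqref{eq:reduced} is the KKT system of the strictly convex quadratic program~\eqref{eq:coneqp}, whose constraint gradients are linearly independent.
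It has exactly one solution.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}
Near a regular S-stationary point, an SQPCC step is a stationary point of the quadratic model on the critical cone.
With this description, existence of the step follows by minimization, and its convergence rate follows from a single homogeneous inequality.
The critical cone depends on the unknown solution, so~\eqref{eq:coneqp} is a device of the proof; the method itself is unchanged.

Example~\ref{ex:smfcq} shows that S-stationary steps may fail to exist under weaker constraint qualifications.
A natural next question is whether a similarly short argument is available there for B-stationary steps.

\end{document}
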